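# Greedy Feature Selection from Bounded-Energy Unions of Subspaces: A One-Quarter Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two subspaces intersect, greedy feature selection is expected to become easier if the data carry little energy in the intersection. We test this expectation for orthogonal matching pursuit (OMP) in the bounded energy model of Dyer, Sankaranarayanan and Baraniuk, with $k^\alpha$ points on each of two $k$-dimensional subspaces that share $\delta k$ dimensions. We derive a scaling limit for the OMP residual and, from it, the sharp threshold for exact feature selection (EFS) at any fixed error tolerance. The limit is governed by a Schrödinger operator with at most one spectral gap. When the gap is open, the residual returns to the intersection periodically. Uniform data have threshold $\alpha=1/(1-\delta)$. As the energy in the intersection tends to zero, the threshold for EFS at all tolerances tends to $4/3$, *for every* $\delta$. A nearly empty intersection therefore behaves like a uniformly filled one containing a quarter of the dimensions. If $\delta<1/4$, removing energy can turn success into failure, on data for which nearest neighbors succeed.

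## 1. Introduction

### 1.1 Intersecting Subspaces

Many collections of high-dimensional signals lie near a union of subspaces. Sparse subspace clustering (Elhamifar and Vidal, 2009) segments such a collection by writing each point as a combination of a few others. Dyer et al. (2013) proposed choosing these points with OMP. They say that *exact feature selection* (EFS) occurs when all the chosen points come from the subspace of the point being represented. Intersections obstruct EFS, since a direction shared by two subspaces can be represented from either one.

### 1.2 Dimension or Energy?

An intersection has two sizes: its dimension, and the energy that the data place in it. The two are proportional for uniform data. The *bounded energy model* of Dyer et al. separates them. Those authors predicted that lowering the common energy would promote EFS. In dimensions 20 and 50 they observed a gain, which stopped once the energy fell below a certain level.

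This raises a question. *How large does an intersection look to OMP when it contains almost no energy?* The obvious candidates are zero and its relative dimension. We show that the answer is one quarter.

### 1.3 Contributions

We prove that the residual of OMP follows a deterministic flow in high dimension (Thm. 1), and that this flow locates the phase transition for EFS (Thm. 2). We compute the long-time behavior of the flow in closed form (Thm. 3) and deduce the one-quarter law (Thm. 4). Finally, we show that when OMP is run for all $k$ iterations, changing the energy cannot bring the threshold below $1/(1-\delta)$ (Thm. 5).

### 1.4 Paper Organization

**Section 2** describes the model. **Sections 3 and 4** state the results and relate them to earlier work. **Section 5** discusses their scope. **Section 6** contains the proofs.

### 1.5 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. Limits are taken as $k\to\infty$ unless stated otherwise. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* if its complement has probability $O(k^{-C})$ for every $C$. Constants may depend on the fixed parameters of the model.

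## 2. Greedy Feature Selection with Bounded Energy

### 2.1 Signal Model

Let $\mathcal S_1,\mathcal S_2$ be $k$-dimensional subspaces that meet in dimension $q$ and are otherwise orthogonal. Each $\mathcal S_i$ contains a cluster $\mathcal Y_i$ of $d$ unit vectors, and all points are independent. We assume
$$
q/k\to\delta\in(0,1),\qquad \log d/\log k\to\alpha\in(1,\infty),
$$
and set
$$
L=2\log(d/k),\qquad \theta=1-\frac1\alpha=\lim\frac{L}{2\log d}.
$$
We use the two coefficient models of Dyer et al.

- **(M1)** Points are uniform on the unit sphere of their subspace.
- **(M2)** Points have the form $\sqrt\eta\,\xi+\sqrt{1-\eta}\,\xi'$. Here $\xi$ and $\xi'$ are independent uniform unit vectors in the intersection and in its orthogonal complement within the subspace.

The *common energy* $\eta\in(0,1)$ is fixed. In the original parametrization, $\eta=\tau^2/(\tau^2+(1-\tau)^2)$. We assume $\eta\ne\delta$ and let (M1) represent the isotropic case. Put
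$$
a=\frac{\eta}{\delta},\qquad b=\frac{1-\eta}{1-\delta}.
$$

Identify $\mathcal S_1$ with $\mathbb R^k$, and let $\Pi$ project onto the intersection. A point of $\mathcal Y_1$ equals $k^{-1/2}\Sigma^{1/2}z$, where
$$
\Sigma=\frac{\eta k}{q}\Pi+\frac{(1-\eta)k}{k-q}(I-\Pi),\qquad z=\sqrt q\,\xi+\sqrt{k-q}\,\xi'.
$$
We call $z$ the *whitened point*. The two eigenvalues of $\Sigma$ tend to $a$ and $b$, and $\operatorname{tr}\Sigma=k$. Under (M1), $\Sigma=I$ and $z$ is uniform on the sphere of radius $\sqrt k$.

### 2.2 Greedy Feature Selection

Fix a point $y\in\mathcal Y_1$. Starting from the residual $y$, OMP repeatedly selects the other data point with the largest absolute inner product with the residual. The new residual is the projection of $y$ onto the orthogonal complement of the selected points. OMP with *tolerance* $\kappa\in(0,1)$ stops once the residual has norm at most $\kappa$. OMP with *sparsity* $k$ stops after $k$ iterations.

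The *restricted pursuit* is the same algorithm applied to $\mathcal Y_1\setminus\{y\}$ alone. It agrees with OMP until OMP first selects a point of $\mathcal Y_2$. Let $s_m$ be its residual after $m$ iterations, and put $v_m=\Sigma^{1/2}s_m$. Almost surely there are no ties, and $s_m\neq0$ for $m<k$.

Up to the common factor $k^{-1/2}$, a point of $\mathcal Y_1$ has correlation $\langle z,v_m\rangle$ with $s_m$, and a point of $\mathcal Y_2$ with whitened version $z'$ has correlation $\langle z',\Pi v_m\rangle$. This suggests the following measure of the competition between the clusters.

**Definition 1 (Effective overlap).** The effective overlap at iteration $m$ is $R_m=\|\Pi v_m\|^2/\|v_m\|^2$.

Since $\|s_m\|^2=v_m^T\Sigma^{-1}v_m$, under (M2) we have
$$
\frac{\|s_m\|^2}{\|v_m\|^2}=\frac{R_m}{a}+\frac{1-R_m}{b}+o(1).\tag{1}
$$

## 3. Exact Feature Selection and the Residual Flow

### 3.1 Preliminaries

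The effective overlap does not satisfy a closed equation. The spectral measure of the residual does.

**Definition 2 (Residual flow).** Let $\pi$ be a probability measure on a compact interval $J\subset(0,\infty)$. A residual flow driven by $\pi$ is a weakly continuous family $(\mu_t)_{t\ge0}$ of nonzero finite positive measures on $J$ such that, for all $\lambda\ge0$,
$$
\frac{d}{dt}\int\frac{d\mu_t(x)}{1+\lambda x}
=-\frac{\left(\int\frac{x\,d\mu_t(x)}{1+\lambda x}\right)^2}{\int x\,d\mu_t(x)\,\int\frac{d\pi(x)}{1+\lambda x}}.\tag{2}
$$

For such a flow we write
$$
u_j(t)=\int x^j\,d\mu_t,\qquad F=\frac{u_0}{u_1},\qquad R(t)=\frac{F(t)-1/b}{1/a-1/b}.\tag{3}
$$

### 3.2 General Result for EFS

**Theorem 1.** *Let $\pi$ have mass $\eta$ at $a$ and mass $1-\eta$ at $b$. There is a unique residual flow driven by $\pi$ with $\mu_0=\pi$, and it is supported between $a$ and $b$. Under (M2), with $m=\lfloor tk/L\rfloor$,*
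$$
\|s_m\|^2\to u_0(t),\qquad R_m\to R(t)
$$
*in probability, uniformly for $t$ in bounded intervals.*

The function $u_0$ decreases strictly from 1 to 0. Define $t_\kappa$ by $u_0(t_\kappa)=\kappa^2$, and set
$$
R^*_\kappa=\max_{0\le t\le t_\kappa}R(t),\qquad R^*=\sup_{t\ge0}R(t).
$$
Under (M1), set $R^*_\kappa=\delta$.

**Theorem 2.** *Run OMP with a fixed tolerance $\kappa$ under (M1) or (M2). Then*
$$
\mathbb P(\text{EFS for }y)\to\begin{cases}1&\text{if }\theta>R_\kappa^*,\\0&\text{if }\theta<R_\kappa^*.\end{cases}
$$
*If $\theta>2R_\kappa^*$, then w.h.p. EFS occurs for all $2d$ points simultaneously.*

In words, the critical sampling exponent is $\alpha=1/(1-R_\kappa^*)$. It is set by the largest effective overlap met during the pursuit.

### 3.3 Connections to Previous Work

**Subspace clustering with OMP.** Deterministic sufficient conditions for EFS appear in Dyer et al. (2013), You et al. (2016) and Robinson et al. (2019). The condition for uniformly bounded unions in Dyer et al. (Thm. 3 there) requires a small covering radius. Polynomially many points cannot provide one in high dimension, so our failure results are consistent with that condition.

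For fixed subspaces and uniform points, the closest guarantees are those of Heckel et al. (2017) and Tschannen and Bölcskei (2018). In our regime they require $\delta=O(1/\log k)$. Thm. 2 allows constant overlap and nonuniform data, and it has a matching converse for a typical point.

**Methods.** The restricted pursuit is a standard device (Tropp and Gilbert, 2007). Fletcher and Rangan (2012) used the strong dependence between successive residuals to study support recovery with isotropic Gaussian dictionaries. Lemma 2 below is a version of the classical inradius bound for random polytopes (Gluskin, 1989). Such bounds were brought to subspace clustering by Soltanolkotabi and Candès (2012).

Following an algorithm through resolvents of the data covariance is familiar from work on stochastic gradient descent (Collins-Woodfin et al., 2024). Greedy selection and repeated orthogonalization lead to a different equation here. Our long-time analysis uses a theorem of Remling (2007) and the classical description of reflectionless Green functions (Craig, 1989).

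## 4. EFS for Low-Energy Intersections

### 4.1 Convergence or Oscillation

Define
$$
\Phi(\zeta)=\frac{\zeta(a-\zeta)(b-\zeta)}{ab-\zeta}.
$$
Its critical points are the roots of
$$
2\zeta^3-(3ab+a+b)\zeta^2+2ab(a+b)\zeta-a^2b^2=0.\tag{4}
$$
Let $E_0>0$ be the maximum of $\Phi$ on $(0,\min(a,b))$.

**Theorem 3.** *Consider the flow of Thm. 1. If (4) does not have three distinct real roots, then $F(t)\to1/(2\sqrt{E_0})$ as $t\to\infty$.*

*Otherwise $\Phi$ has three critical values $E_0<E_1<E_2$. Every locally uniform limit of $F(t_n+\cdot)$ with $t_n\to\infty$ is then a translate of one nonconstant periodic function, and*
$$
\liminf_{t\to\infty}F(t)=\frac12\sqrt{\frac{E_1}{E_0E_2}},\qquad
\limsup_{t\to\infty}F(t)=\frac12\sqrt{\frac{E_2}{E_0E_1}}.
$$

For example, take $\delta=0.1$ and $\eta=0.001$. Then $(E_0,E_1,E_2)\approx(0.00575,\,0.0210,\,0.309)$. The effective overlap starts below $10^{-5}$ and eventually oscillates between about $0.008$ and $0.246$.

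### 4.2 The One-Quarter Law

**Theorem 4.** *For every $\delta\in(0,1)$, $\ \lim_{\eta\to0}R^*=1/4$.*

**Corollary 1.** *Fix $\delta\in(0,1)$ and $\alpha>1$. For every sufficiently small $\eta$, the following hold under (M2).*

1. *If $\alpha>4/3$, OMP with any fixed tolerance achieves EFS for $y$ w.h.p.*
2. *If $\alpha<4/3$, OMP with any sufficiently small fixed tolerance fails to achieve EFS for $y$ w.h.p.*
3. *The $k$ nearest neighbors of $y$, in absolute inner product, all belong to $\mathcal Y_1$ w.h.p.*

For $\delta>1/4$, removing energy helps, but the gain saturates. For $\delta<1/4$ and $1/(1-\delta)<\alpha<4/3$, it does harm. With the same subspaces, sample size and tolerance, OMP succeeds on uniform data and fails on low-energy data.

The following picture is heuristic and is not used in the proofs. OMP first removes the energetic private component of $y$, leaving the common component as a growing share of the residual. It then selects points partly for their common components. To stay orthogonal to those points, the residual must acquire a new private component. Near a peak of $R$, these two effects make $\|v\|^2/\|\Pi v\|^2$ approximately $e^{-bt}+2+e^{bt}$, whose minimum is 4.

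### 4.3 Running the Pursuit to the End

**Theorem 5.** *Under (M2), if $\theta<\max(\delta,R^*)$, then OMP with sparsity $k$ fails to achieve EFS for $y$ w.h.p.*

Any gain over the uniform threshold therefore depends on stopping early. Late in the pursuit, the data are nearly isotropic in the remaining directions, and the dimension of the intersection matters again.

## 5. Discussion

### 5.1 Beyond Pairwise Similarity

Correlations between data points determine only the initial effective overlap,
$$
R(0)=\frac{\eta a}{\eta a+(1-\eta)b},\tag{5}
$$
which is $O(\eta^2)$ as $\eta\to0$. Nearest neighbors benefit from this small value. OMP does not, because it steers its residual toward directions that the data represent weakly.

### 5.2 Open Questions

We let $k\to\infty$ with $\eta$ and $\kappa$ fixed. The error terms in the proofs decay only logarithmically, so we claim no numerical agreement with experiments at $k=20$ or $50$.

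For sparsity $k$, we prove only a necessary condition, and its sufficiency remains open. It would also be useful to have a closed form for $R^*$ at fixed $\eta$. Thm. 3 gives a lower bound but does not exclude a transient overshoot.

## 6. Proofs

Throughout, $\ell=\lfloor k/L^2\rfloor$. We write $z_j$ for the whitened points of $\mathcal Y_1\setminus\{y\}$, and $Z_B$ for the matrix with columns $z_j$, $j\in B$. Lemmas 1–5 hold in both models.

### 6.1 Probabilistic Estimates

**Lemma 1.** *Let $z$ be a whitened point.*

*(a) For every $w$, $\ \mathbb E e^{\langle z,w\rangle}\le e^{\|w\|^2/2}$.*

*(b) For fixed $c>0$, uniformly over unit $w$, $\ \mathbb P(\langle z,w\rangle^2\ge2c\log k)=k^{-c+o(1)}$.*

*(c) Let $Z$ have $\ell$ independent copies of $z$ as columns. For a unit vector $f$ and $M\succeq0$ with $\|M\|=O(1)$,*
$$
\mathbb P\left(\left|\,\|M^{1/2}Zf\|-\sqrt{\operatorname{tr}M}\,\right|>t\right)\le Ce^{-ct^2}.
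$$

**Proof.** Generate each spherical component of $z$, of dimension $n$ say, as $\sqrt n\,g/\|g\|$ with $g$ standard Gaussian. Since $\mathbb E\|g\|^{2j}\ge n^j$, its linear functionals have even moments no larger than the Gaussian ones. This gives (a).

With overwhelming probability, each factor $\sqrt n/\|g\|$ is within $k^{-1/4}$ of one, and each Gaussian component has inner product at most $k^{1/8}$ in absolute value with $w$. Then $\langle z,w\rangle$ is within $o(1)$ of a standard normal variable. This gives (b).

The spheres satisfy a logarithmic Sobolev inequality with a universal constant, and so does any product of them (Ledoux, 2001, Ch. 5). Lipschitz functions of $Z$ therefore have Gaussian concentration. The function in (c) is $\|M\|^{1/2}$-Lipschitz and has second moment $\operatorname{tr}M$. $\square$

**Lemma 2.** *With overwhelming probability, $\max_j\langle z_j,v\rangle^2\ge(1-o(1))L\|v\|^2$ for all $v\in\mathbb R^k$.*

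**Proof.** Fix $\gamma\in(0,1)$ and a unit $v$. By Lemma 1(b), the probability that all the squared correlations are below $(1-\gamma)L$ is at most $\exp(-k(d/k)^{\gamma/2})$ for large $k$. Take a union bound over a $1/k$-net of size at most $(3k)^k$. Since $\|z_j\|=\sqrt k$, passing to the net changes correlations by at most $k^{-1/2}$. Finally let $\gamma\to0$ slowly. $\square$

Let $\mathcal F_m$ be generated by $y$ and by the indices and values of the first $m$ selected points.

**Lemma 3.** *For each $m<k$, let $M\succeq0$ with $\|M\|=O(1)$ and a plane $\mathcal E$ be $\mathcal F_m$-measurable. With overwhelming probability, for all $m$ and all sets $B$ of $\ell$ indices not yet selected,*
$$
\|Z_B^TMZ_B-(\operatorname{tr}M)I\|=o(k),\qquad
\sum_{j\in B}\|P_{\mathcal E}z_j\|^2\le(1+o(1))\ell L,\tag{6}
$$
*where $P_{\mathcal E}$ projects onto $\mathcal E$.*

**Proof.** Let $K_m$ be the set of vectors $z$ that would have lost each of the first $m$ selections. Given $\mathcal F_m$, the unselected points are independent, with the original law conditioned on $K_m$. Summing over the ordered lists of selected indices, the probability that $K_m$ has measure below $1/2$ is at most $d^m2^{-(d-1-m)}$. This is negligible because $d\gg k\log d$.

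Outside that event, the conditional law of $Z_B$ has density at most $2^\ell$ with respect to the original product law. A union bound over $B$ thus costs a factor
$$
(2ed/\ell)^\ell=\exp\{\ell(L/2+O(\log L))\}.
$$
For the first claim, apply Lemma 1(c) with $t^2=C'\ell L$ to a $1/4$-net of at most $9^\ell$ vectors $f$. The resulting error is $O(t\sqrt k+t^2)=O(k/\sqrt L)$.

For the second, averaging Lemma 1(a) over a Gaussian $w\in\mathcal E$ gives
$$
\mathbb E\exp\{(1-1/L)\|P_{\mathcal E}z\|^2/2\}\le L.
$$
Apply Chernoff's bound at level $\ell(L+C'\log L)$. For large $C'$, both failure probabilities are $O(e^{-\ell})$, and we may sum over $m$. $\square$

### 6.2 Proof of Theorem 1

Let $P_m$ project onto the orthogonal complement of the first $m$ selected points. Let $A_m$ be the compression of $\Sigma$ to the range of $P_m$. Let $\mu^{(m)}$ be the spectral measure of $s_m$ for $A_m$, so that its mass is $\|s_m\|^2$ and its first moment is $\|v_m\|^2$. Let $\pi^{(m)}$ give each eigenvalue $x$ of $A_m$, counted with multiplicity, the weight $x/\operatorname{tr}A_m$. Write
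$$
N_m(\lambda)=\int\frac{d\mu^{(m)}}{1+\lambda x},\qquad p_m(\lambda)=\int\frac{d\pi^{(m)}}{1+\lambda x}.
$$

The idea of the next lemma is that a block of selected points nearly attains the second bound in (6) along $v_m$ alone. This leaves no room for a comparable bias in any other direction fixed in advance.

**Lemma 4.** *Fix $\varepsilon>0$ and $\lambda\ge0$. With overwhelming probability, uniformly for $m\le(1-\varepsilon)k$:*

*(a) $\|s_j-s_m\|^2=O(\|s_m\|^2/L)$ for $m\le j\le m+\ell$.*

*(b) Some $j\in[m,m+\ell)$ satisfies $\max_i\langle z_i,v_j\rangle^2\le(1+o(1))L\|v_j\|^2$.*

*(c)*
$$
N_{m+\ell}(\lambda)-N_m(\lambda)=-\frac{\ell L}{\operatorname{tr}A_m}
\left[\frac{\left(\int\frac{x\,d\mu^{(m)}}{1+\lambda x}\right)^2}{\|v_m\|^2\,p_m(\lambda)}+o(\|s_m\|^2)\right].
$$

**Proof.** Let $Z$ contain the next $\ell$ selected whitened points, and put $X=\Sigma^{1/2}Z$. Let $G_m=(I+\lambda A_m)^{-1}$, extended by zero on the kernel of $P_m$. Then $N_m(\lambda)=y^TG_my$, and the Schur complement formula gives
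$$
G_{m+\ell}=G_m-G_mX(X^TG_mX)^{-1}X^TG_m.
$$
Set $w=\Sigma^{1/2}G_ms_m$ and $M=\Sigma^{1/2}G_m\Sigma^{1/2}$. The trace of $M$ is $p_m(\lambda)\operatorname{tr}A_m$, which is of order $k$. Apply Lemma 3 to $M$, to its counterpart at $\lambda=0$, and to a plane containing $v_m$ and $w$. The first bound in (6) yields
$$
N_m(\lambda)-N_{m+\ell}(\lambda)=(1+o(1))\frac{\|Z^Tw\|^2}{p_m(\lambda)\operatorname{tr}A_m}.\tag{7}
$$
At $\lambda=0$, the second bound then gives
$$
\|s_m\|^2-\|s_{m+\ell}\|^2=(1+o(1))\frac{\|Z^Tv_m\|^2}{\operatorname{tr}A_m}
\le(1+o(1))\frac{\ell L\|v_m\|^2}{\operatorname{tr}A_m}.\tag{8}
$$
Since $\|s_j-s_m\|^2=\|s_m\|^2-\|s_j\|^2$, this proves (a). In particular $\|v_j\|=(1+o(1))\|v_m\|$ throughout the block.

If $z$ is selected for the residual $s_j$, then
$$
\|s_j\|^2-\|s_{j+1}\|^2=\frac{\langle z,v_j\rangle^2}{\|P_j\Sigma^{1/2}z\|^2}
\ge\frac{\langle z,v_j\rangle^2}{\|P_m\Sigma^{1/2}z\|^2}
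=(1+o(1))\frac{\langle z,v_j\rangle^2}{\operatorname{tr}A_m}.
$$
Summing over the block and comparing with (8) proves (b). Inserting Lemma 2 in the same sum shows that
$$
\|Z^Tv_m\|^2=(1+o(1))\ell L\|v_m\|^2.
$$

Let $w'$ be the component of $w$ orthogonal to $v_m$. The second bound in (6) now forces $\|Z^Tw'\|^2=o(\ell L\|s_m\|^2)$. Hence
$$
\|Z^Tw\|^2=\ell L\left(\frac{\langle w,v_m\rangle^2}{\|v_m\|^2}+o(\|s_m\|^2)\right).
$$
Finally $\langle w,v_m\rangle=\int x(1+\lambda x)^{-1}d\mu^{(m)}$, so (7) gives (c). $\square$

By diagonalization, there is an event of overwhelming probability on which Lemma 2 holds and Lemma 4 holds for each fixed rational $\lambda$, with deterministic error terms. We call its outcomes *good*.

**Lemma 5.** *A residual flow is determined by $\pi$ and $\mu_0$. Moreover, let $m_0\le(1-2\varepsilon)k$, and take a sequence of good outcomes along which $\pi^{(m_0)}\to\pi$ and $\mu^{(m_0)}/\|s_{m_0}\|^2\to\mu_0$. Then the flow exists, and*
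$$
\mu^{(m(t))}/\|s_{m_0}\|^2\to\mu_t,\qquad m(t)=m_0+\lfloor t\operatorname{tr}A_{m_0}/L\rfloor,
$$
*weakly and locally uniformly in $t$.*

**Proof.** Let $N(\lambda)$ and $p(\lambda)$ be the integrals of $(1+\lambda x)^{-1}$ against $\mu_t$ and $\pi$. The integrated form of (2) extends analytically to the disc $|\lambda|\le1/(2\max J)$, where $\operatorname{Re}p>0$. On the boundary circle the equation reads
$$
\partial_tN(\lambda)=\frac{(N(0)-N(\lambda))^2}{\lambda^2\,\partial_\lambda N(0)\,p(\lambda)}.
$$
By Cauchy's formula, $N(0)$ and $\partial_\lambda N(0)=-u_1$ are bounded linear functionals of the boundary values. Also $u_1$ is bounded away from zero on bounded time intervals. The right side is thus locally Lipschitz in the supremum norm on the circle, and Gronwall's inequality gives uniqueness.

A bounded time interval contains $O(k/L)=o(k)$ iterations. By eigenvalue interlacing, $\pi^{(m)}\to\pi$ and $\operatorname{tr}A_m/\operatorname{tr}A_{m_0}\to1$ throughout it. It contains $O(L)$ blocks, so by Lemma 4(a) the normalized masses stay bounded below.

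Each $N_m(\lambda)$ is nonincreasing in $m$. After normalization it changes by $O(1/L)$ per block, and a block lasts a time of order $1/L$. Along a subsequence, these functions therefore converge locally uniformly to Lipschitz limits, for all rational $\lambda\ge0$. The corresponding functions $(1+\lambda x)^{-1}$ span a dense subspace of the continuous functions on any compact interval of $(0,\infty)$, so the measures converge too. Summing Lemma 4(c) over blocks gives the integrated form of (2). Uniqueness removes the need for a subsequence. $\square$

Take $m_0=0$. Both $\mu^{(0)}$ and $\pi^{(0)}$ are deterministic and converge to the measure in Thm. 1, and $\operatorname{tr}A_0=k$. Lemma 5 and (1) prove the theorem, with convergence uniform over good outcomes. $\square$

### 6.3 Proof of Theorem 2

Under (M1), the flow is a point mass of size $e^{-t}$ at 1. Each residual direction is uniform by rotation invariance, so $R_m=\delta+o(1)$ for all $m<k$ with overwhelming probability. We can thus treat both models together, taking $R\equiv\delta$ under (M1). Condition on $\mathcal Y_1$, which determines the restricted pursuit and is independent of $\mathcal Y_2$.

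*Success.* Choose $T>t_\kappa$ with $\bar R=\max_{[0,T]}R<\theta$. The first $Tk/L$ iterations form $O(L)$ blocks. Fix $\gamma>0$. By Lemma 1(a) and a union bound, w.h.p.
$$
|\langle z',\Pi v_m\rangle|\le(1+\gamma)\sqrt{2\log d}\,\|\Pi v_m\|,\qquad
|\langle z',\Pi(v_j-v_m)\rangle|\le3\sqrt{\log d}\,\|v_j-v_m\|
$$
for every whitened point $z'$ of $\mathcal Y_2$, every block start $m$, and every $j$ in that block. By Lemma 4(a),
$$
\langle z',\Pi v_j\rangle^2\le\big((1+\gamma)^2\bar R+o(1)\big)\,2\log d\;\|v_j\|^2.
$$
For small $\gamma$, this is below the bound of Lemma 2. Hence OMP follows the restricted pursuit until it stops, which happens before time $T$.

For the simultaneous statement, choose $T$ with $2\bar R<\theta$, replace $2\log d$ by $4\log d$, and take a further union bound over $y$. All the other events used have overwhelming probability.

*Failure.* Suppose that $R_m\ge\theta+\gamma$ at some index $m\le(1-\varepsilon)k$ determined by $\mathcal Y_1$. Take $j$ from Lemma 4(b). By Lemma 4(a), $R_j=R_m+o(1)$. By Lemma 1(b), each point of $\mathcal Y_2$ independently beats all of $\mathcal Y_1\setminus\{y\}$ for the residual $s_j$ with probability at least $d^{-\theta/(\theta+\gamma)+o(1)}$. W.h.p. one of them does so. Thus OMP errs by iteration $m+\ell$, unless it has already stopped.

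If $\theta<R_\kappa^*$, continuity gives $t<t_\kappa$ with $R(t)>\theta$. Apply the preceding argument with $m=\lfloor tk/L\rfloor$. $\square$

### 6.4 Identities for the Flow

Let $\bar\pi$ and $\operatorname{Var}\pi$ be the mean and variance of $\pi$. Expanding (2) at $\lambda=0$ gives
$$
u_0'=-u_1,\qquad u_1'=\bar\pi u_1-2u_2,\qquad
u_2'=-2u_3-\frac{u_2^2}{u_1}+2\bar\pi u_2+u_1\operatorname{Var}\pi.
$$
The same expansion shows that every $u_j'/u_1$ is bounded. Put $h=u_2/u_1$, $D=u_3/u_1-h^2\ge0$ and $\psi=u_1^{-1/2}$. Then
$$
h'=\operatorname{Var}\pi-h(h-\bar\pi)-2D,\tag{9}
$$
$$
\frac{\psi'}{\psi}=h-\frac{\bar\pi}2,\qquad
V:=\frac{\psi''}{\psi}=\frac{\bar\pi^2}{4}+\operatorname{Var}\pi-2D.\tag{10}
$$
In particular $F$, $h$ and $V$ are bounded and Lipschitz.

For $\zeta<0$, define
$$
g(\zeta)=\int\frac{d\pi}{x-\zeta},\qquad H(t,\zeta)=\int\frac{x\,d\mu_t}{x-\zeta}.
$$
With $\lambda=-1/\zeta$ we have $\int(1+\lambda x)^{-1}d\mu_t=u_0-H$. So (2) becomes the Riccati equation
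$$
H'=-u_1-\frac{\zeta}{g(\zeta)}\,\frac{H^2}{u_1}.\tag{11}
$$
For the measure $\pi$ of Thm. 1, the identity $\eta b+(1-\eta)a=ab$ gives $\zeta/g(\zeta)=\Phi(\zeta)$. It also shows that $ab$ lies strictly between $a$ and $b$.

### 6.5 Proof of Theorem 3

We use the following result (Remling, 2007, Thm. 4.1 and Prop. 4.4 in the arXiv version).

> Let $V$ be bounded on $[0,\infty)$, and let $V_*$ be a locally uniform limit of $V(t_n+\cdot)$ with $t_n\to\infty$. The spectrum of $-\partial_t^2+V_*$ on $\mathbb R$ lies in the essential spectrum of $-\partial_t^2+V$ on the half-line. Moreover, $V_*$ is reflectionless on the essential support of the absolutely continuous spectral measure of the half-line operator. In particular, its diagonal Green function has purely imaginary boundary values almost everywhere on that set.

**Step 1: the Weyl function.** For $\zeta<0$, let $\varphi(t)=\exp(-\int_0^tu_1/H)$. By (11), $(\psi^2\varphi')'=-\Phi(\zeta)\psi^2\varphi$. Hence $\Psi=\psi\varphi$ satisfies
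$$
-\Psi''+V\Psi=\Phi(\zeta)\Psi.
$$
Since $H\le u_0$, we have $\varphi\le u_0$. So $\Psi=O(\sqrt{u_0})$ decays exponentially. Also $H(0,\zeta)=1+\zeta g(\zeta)$. The Weyl function $m_+=\Psi'(0)/\Psi(0)$ is therefore
$$
m_+(E)=h(0)-\frac{\bar\pi}2-\frac{\bar\pi}{1+\zeta^2/E},\qquad E=\Phi(\zeta),\tag{12}
$$
for all sufficiently negative $E$. This identity persists when the root $\zeta$ is continued along any path in the upper half-plane that avoids the critical values of $\Phi$.

**Step 2: the spectrum.** Write $a_-=\min(a,b)$ and $a_+=\max(a,b)$. We first locate the roots of the cubic equation $\Phi(\zeta)=E$.

- For $E<0$, there is one root in each of $(-\infty,0)$, $(a_-,ab)$ and $(a_+,\infty)$.
- On $(0,a_-)$, the function $1/\Phi=g/\zeta$ has positive second derivative. So $\Phi$ has a single, nondegenerate maximum $E_0$ there.
- On $(ab,a_+)$, $\Phi$ runs from $+\infty$ to $0$. By counting roots, any critical value attained there exceeds $E_0$.

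Up to finitely many values of $E$, nonreal roots therefore occur exactly on
$$
\mathcal B=[E_0,E_1]\cup[E_2,\infty)
$$
if (4) has three distinct real roots, and on $\mathcal B=[E_0,\infty)$ otherwise.

Off $\mathcal B$ every root is real. By (12), $m_+$ is real and analytic there, apart from finitely many points.

On $\mathcal B$, the root in (12) is nonreal, again with finitely many exceptions. Indeed, continuing from the left just above the real axis, the root reaches the maximizer in $(0,a_-)$ at $E_0$ and then leaves the real axis. It stays nonreal up to the next critical value. Continuing instead along a large semicircle, we have $\zeta\sim-\sqrt{-E}$. So the root is nonreal for large positive $E$, and hence down to the largest real critical value.

If $\zeta$ is nonreal and $\Phi(\zeta)$ is real, then $\operatorname{Im}(\bar\zeta g(\zeta))=0$. This means
$$
\int\frac{x-2\operatorname{Re}\zeta}{|x-\zeta|^2}\,d\pi=0.
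$$
Thus $\operatorname{Re}\zeta>0$, so $\zeta^2$ and $m_+$ are nonreal. It follows that $\mathcal B$ is both the essential spectrum and an essential support of the absolutely continuous spectral measure.

**Step 3: limits of $F$.** Given $t_n\to\infty$, pass to a subsequence along which the translates of $V$, $h$ and $F$ converge locally uniformly. Call the first and last limits $V_*$ and $F_*$. Let $G(t,E)$ be the diagonal Green function of $V_*$.

The functions $\psi$ and $u_0\psi$ solve $\Psi''=V\Psi$. They have unit Wronskian and product $F$, and they are comparable to $u_0^{-1/2}$ and $u_0^{1/2}$. Rescale the flow so that $u_0(t_n)=1$. Since $-u_0'/u_0\in[a_-,a_+]$, the limits of these two solutions decay exponentially at $-\infty$ and $+\infty$ respectively. Hence $F_*(t)=G(t,0)$.

As a function of $E$, $G$ maps the upper half-plane to itself and is asymptotic to $1/(2\sqrt{-E})$ as $E\to-\infty$. By Remling's theorem, its boundary argument is $0$ below $E_0$ and $\pi/2$ almost everywhere on $\mathcal B$. In a gap, $G$ is real and increasing, so its argument is $\pi$ up to some point $\chi(t)\in[E_1,E_2]$ and $0$ afterwards. The exponential Herglotz representation determines $G$ from these data.

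Without a gap, $G=1/(2\sqrt{E_0-E})$, which proves the first claim. With a gap,
$$
G(t,E)=\frac{\chi(t)-E}{2\sqrt{Q(E)}},\qquad Q(E)=(E_0-E)(E_1-E)(E_2-E).
$$
A product of two solutions with unit Wronskian satisfies $2GG''-G'^2-4(V_*-E)G^2=-1$. This gives the polynomial identity
$$
2(\chi-E)\chi''-\chi'^2-4(V_*-E)(\chi-E)^2=-4Q(E).
$$
Evaluating it and its $E$-derivative at $E=\chi$ yields $\chi'^2=4Q(\chi)$ and $\chi''=2Q'(\chi)$. Since $E_1$ and $E_2$ are simple zeros of $Q$, the function $\chi$ is periodic with range $[E_1,E_2]$, and it is unique up to translation. The theorem follows from $F_*=\chi/(2\sqrt{E_0E_1E_2})$. $\square$

### 6.6 Proof of Theorem 4

In this subsection $\eta\to0$. Thus $a\to0$, while $b$ and $\bar\pi$ tend to $b_0=1/(1-\delta)>1$.

*Lower bound.* Away from $w=b_0$,
$$
\frac{\Phi(aw)}{ab}\to\frac{w(1-w)}{b_0-w}.
$$
The limit has two nondegenerate real critical points, $w=b_0\pm\sqrt{b_0^2-b_0}$. Its critical values solve $E^2+(2-4b_0)E+1=0$, so their product is 1. Away from the origin, $\Phi(\zeta)\to\zeta(b_0-\zeta)$, which supplies a third real critical point.

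So for small $\eta$ the gap is open, with $E_0E_1\sim a^2b_0^2$ and $E_2\to b_0^2/4$. By Thm. 3, $a\limsup_tF\to1/4$. By (3), $\limsup_tR\to1/4$.

*Upper bound.* Suppose that $R(t_\eta)\ge r>1/4$ along a sequence $\eta\to0$. Then $aF(t_\eta)\ge r$. Since $F(0)$ and $(\log F)'$ are uniformly bounded, $t_\eta\to\infty$. Equation (2) is homogeneous in $\mu$, so we may shift $t_\eta$ to $0$ and normalize $u_1(0)=1$.

Fix $T$. On $[-T,T]$, $u_1$ is bounded above and below uniformly in $\eta$. Since $u_0'=-u_1$, we have $au_0\ge r-o(1)$ there.

First we bound $\int dt/u_1$ from below. By (10), $\sigma=\sqrt{u_1}$ satisfies
$$
\frac{\sigma''}{\sigma}=\frac{2(u_3-\bar\pi u_2)}{u_1}+\frac{\bar\pi^2}4-\operatorname{Var}\pi
\le\omega^2:=2b(b-\bar\pi)+\frac{b^2}{4},
$$
and $\omega\to b_0/2$. Variation of constants gives $\sigma(t)+\sigma(-t)\le2\cosh\omega t$. By convexity of $x^{-2}$,
$$
\int_{-T}^T\frac{dt}{u_1}\ge\int_0^T\frac{2\,dt}{\cosh^2\omega t}=\frac2\omega\tanh\omega T.\tag{13}
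$$

Next we bound it from above. Put $Y(t)=\sqrt a\,H(t,-\sqrt a)$. Since $\mu_t$ is supported in $[a,b]$, on $[-T,T]$ we have
$$
Y\ge\frac{au_0}{1+\sqrt a}\ge r-o(1).
$$
Also $g(-\sqrt a)\to1/b_0$, because $\eta=\delta a$. By (11),
$$
\left(\frac1Y\right)'=\frac{\sqrt a\,u_1}{Y^2}-\frac1{g(-\sqrt a)\,u_1}=-\frac{b_0}{u_1}+o(1).
$$
Integrating and using $Y(T)>0$ gives $b_0\int_{-T}^Tdt/u_1\le1/r+o(1)$.

Together with (13), this yields $4\tanh(b_0T/2)\le1/r$ for every $T$. Letting $T\to\infty$ contradicts $r>1/4$. $\square$

**Proof of Corollary 1.** The first two claims follow from Thms. 2 and 4, since $R_\kappa^*\uparrow R^*$ as $\kappa\downarrow0$.

For the third, (5) gives $R(0)<\theta/2$ for small $\eta$. By Lemma 1(b), the number of points of $\mathcal Y_1\setminus\{y\}$ with $\langle z,v_0\rangle^2\ge L\|v_0\|^2/2$ is binomial with mean $k(d/k)^{1/2+o(1)}$. So it exceeds $k$ w.h.p. By Lemma 1(a), w.h.p. no point of $\mathcal Y_2$ reaches that level. $\square$

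### 6.7 Proof of Theorem 5

If $\theta<R^*$, the failure argument of Section 6.3 applies. If $\eta>\delta$, then $a>b$, and (5) gives $R^*\ge R(0)>\eta>\delta$. It remains to treat the case $\eta<\delta$ and $\theta<\delta$, in which $a<b$.

We show that $A_m$ is nearly scalar late in the pursuit. Let $W_m$ project onto the orthogonal complement of the first $m$ selected *whitened* points. Its range is the image under $\Sigma^{1/2}$ of the range of $P_m$. By the min–max principle, the eigenvalues of $A_m$ are the reciprocals of those of the compression of $\Sigma^{-1}$ to the range of $W_m$. With $\Gamma=\Pi-(q/k)I$,
$$
\Sigma^{-1}=\left(\frac1{a_*}+o(1)\right)I+\left(\frac1a-\frac1b+o(1)\right)\Gamma,\qquad
\frac1{a_*}=\frac\delta a+\frac{1-\delta}b.
$$

Fix $\varepsilon>0$ and put $m_0=\lfloor(1-\varepsilon)k\rfloor$. Let $S_i(m)=\operatorname{tr}(W_m\Gamma W_m)^i$. If $z$ is selected next, then $W_{m+1}=W_m-ff^T$ with $f=W_mz/\|W_mz\|$. Apply Lemma 3 to $W_m$, $W_m\Pi W_m$ and $(W_m\Gamma W_m)^2$. Uniformly for $m<m_0$, this gives
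$$
S_1(m+1)-S_1(m)=-f^T\Gamma f=-\frac{S_1(m)}{k-m}+o(1),
$$
$$
S_2(m+1)-S_2(m)=-2f^T(W_m\Gamma W_m)^2f+(f^T\Gamma f)^2
=-\frac{2S_2(m)}{k-m}+\frac{S_1(m)^2}{(k-m)^2}+o(1).
$$
Since $S_1(0)=0$ and $S_2(0)\le k$, we obtain $S_1(m)=o(k)$ and then $S_2(m_0)\le\varepsilon^2k+o(k)$. The range of $W_{m_0}$ has dimension at least $\varepsilon k$. Every subsequential limit $\pi$ of $\pi^{(m_0)}$ therefore satisfies
$$
\int(x-a_*)^2\,d\pi\le C\varepsilon,
$$
with $C$ depending only on $a$ and $b$.

Apply Lemma 5 from $m_0$, with $\varepsilon/2$ in place of $\varepsilon$, along any subsequence on which the initial measures converge. By (9), $h'\le C\varepsilon-h(h-\bar\pi)$. Since $h\ge a$, whatever the initial measure,
$$
h(T)\le\bar\pi+C\varepsilon/a+be^{-aT}\le a_*+C'\sqrt\varepsilon+be^{-aT}.
$$
The Cauchy–Schwarz inequality gives $F\ge1/h$. By (3), $R$ is increasing in $F$ and equals $\delta$ at $F=1/a_*$. For small $\varepsilon$ and large $T$, every such limit flow thus has $R(T)>(\delta+\theta)/2$.

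Consequently $R_{m(T)}\ge\theta+(\delta-\theta)/4$ w.h.p., and the failure argument of Section 6.3 completes the proof. $\square$
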